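# Parallel Subspace Correction for Nonlinear Variational Inequalities in a Bounded Number of Communication Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scalar variational inequalities with a strongly convex gradient energy having a Lipschitz derivative, and with arbitrary convex nodal terms such as obstacles. They are discretized by linear elements on a quasi-uniform mesh of size $h$ in any fixed dimension $d$. We construct a two-level Schwarz method that reduces the energy error by any prescribed factor $\rho\le1/2$ per iteration, provided $h\le c\rho\delta$, where $\delta$ is the subdomain size up to a logarithm. The coarse problem has at most $\rho^{-C}\delta^{-d}|\log\delta|^3$ unknowns. Given an initial error bound, a multilevel version reduces it by any fixed power of $h$ in a number of communication rounds independent of $h$. With $N=h^{-d}$ and any $\varepsilon>0$, it needs memory $O(N^\varepsilon)$ per processor and $O(N^{1+\varepsilon})$ in total. Processors are assumed to solve convex problems of their own size exactly. The constants are large.

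## Introduction

Let $\Omega$ be a polyhedral domain in the unit cube of $\mathbb R^d$, and let $V\subset H_0^1(\Omega)$ be a linear finite element space with mesh size $h$ and free nodes $\mathcal N$. We study the problem

$$\min_{v\in V}F(v),\qquad F(v)=\int_\Omega W(x,\nabla v)\,dx+\sum_{z\in\mathcal N}G_z(v(z)).\tag{1}$$

Here $W(x,\cdot)$ is strongly convex with a Lipschitz derivative, and the $G_z$ are convex and may take the value $+\infty$. The obstacle problem is obtained with $W(x,y)=|y|^2/2$ and with $G_z$ linear on $[\psi(z),\infty)$ and infinite elsewhere.

Tai, Heimsund and Xu [THX01] analysed a parallel subspace correction method for constrained problems of this kind. They pointed out that its coarse problem is difficult, because the coarse unknowns must satisfy the constraints at all fine nodes. Their estimates deteriorate as $h\to0$ when $d\ge2$, as do those of [Tai03, BTW03, Bad06]; see the survey [GK09]. Park [Par26] showed that this loss is real for the standard multigrid methods. Their worst-case rate for obstacle problems is $1-\Theta(|\log h|^{-2})$ for $d=2$ and $1-\Theta(h^{2/3})$ for $d=3$. For graph Laplacians with lower bounds, a randomized sequential algorithm of nearly linear cost is known [CPW21].

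Even a mesh independent rate would leave $O(|\log h|)$ global iterations to gain a fixed power of $h$. For linear problems one can do better: local approximation spaces [BL11] give two-level methods with arbitrarily small contraction factors [SMS24]. For (1), the local solutions do not form a linear space, and the contact set is unknown.

The purpose of this paper is to show that the contraction factor for (1) can still be made arbitrarily small, at a cost polynomial in its inverse (Theorem 1 and Corollary 1). The coarse problem is a quadratic program over a product of simplices and contains no fine mesh constraints. We may then take the factor to be a power of $h$. A multilevel version reaches any fixed polynomial accuracy in a bounded number of communication rounds, with tasks of size $O(N^\varepsilon)$, where $N=h^{-d}$ (Theorem 2). We know of no earlier result of either kind, even for the obstacle problem for the Laplacian. Neither a maximum principle nor any regularity of the obstacles is used.

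Each subdomain performs $k$ proximal steps [Roc76] for *every* possible value of the coarse information that it has not yet received. The region in which accuracy is required is halved at each step, so one step needs only a bounded number of bits of that information. Thus about $C^k$ local problems give a contraction factor of order $2^{-k}$. The coarse problem then selects and combines the results.

Several ingredients have precedents. Estimates are iterated over nested regions in [BL11]. Dictionaries of local solutions are used in Schwarz methods in [CLLW22], and tabulated subproblems in the parallel algorithms of [ANOY14]. Geometric sampling of a convex function of one variable appears in [CPW21]. Our treatment of consecutive local problems resembles the parareal method [LMT01].

## The algorithms and some assumptions

The mesh is conforming, shape-regular and quasi-uniform, with simplices $\tau$ of diameter at most $h$. The set $\mathcal N$ may be any set of interior nodes, and $V$ is spanned by their nodal basis functions. Functions in $V$ are extended by zero to $\mathbb R^d$.

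Each $G_z$ is proper, convex and lower semicontinuous, and we put $K=\{v\in V:F(v)<\infty\}$. The function $W$ is measurable in $x$, with $W(\cdot,0)\in L^1$ and $W'(\cdot,0)\in L^2$, where the prime is the derivative in the second variable. We assume that $\kappa>0$ and

$$\begin{aligned}(W'(x,y)-W'(x,y'))\cdot(y-y')&\ge\kappa|y-y'|^2,\\ |W'(x,y)-W'(x,y')|&\le\Lambda|y-y'|.\end{aligned}\tag{2}$$

Unless stated otherwise, constants depend only on $d,\kappa,\Lambda$ and the mesh regularity constants. We omit the argument $x$ of $W$.

For a weight $\omega\ge0$, let $\omega_\tau$ be its value at the barycenter of $\tau$, and set

$$(v,y)_h=h^d\sum_{z\in\mathcal N}v(z)y(z),\qquad\|y\|_{h,\omega}^2=(\omega y,y)_h,\qquad\|y\|_\omega^2=\int_{\mathbb R^d}\omega|y|^2.$$

The weight is dropped when it equals one. Suppose $\omega$ varies by a bounded factor on each element. Then $\|y\|_{h,\omega}\le C\|y\|_\omega$ for every continuous $y$ that is affine on each element, and the reverse inequality holds for $y\in V$.

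Let $I_h$ be the nodal interpolation. Expansion in the nodal basis gives

$$|\nabla I_h(\omega y)-\omega_\tau\nabla y|\le C\operatorname{Lip}(\omega|_\tau)\max_\tau|y|\quad\text{on }\tau,\qquad y\in V.\tag{3}$$

The method has two parameters, $\delta\in(0,1/2]$ and an integer $k\ge1$. Define

$$R_j=2^{-j}\delta,\qquad H=R_k,\qquad q=2^{-d-2},\qquad\sigma=q^k,\qquad\ell=2(d+2)\delta\log(1/H).$$

Let $x_1,\dots,x_m$ be the points of $H\mathbb Z^d$ in $[-H,1+H]^d$, and let $\theta_i$ be their multilinear hat functions. The subdomain $\Omega_i$ is the cube $|x-x_i|_\infty\le2\ell$. The subspace $V_i\subset V$ consists of the functions vanishing at the nodes outside $\Omega_i$.

The constants $\beta,C_0,\dots,C_3$ and a finite set $\mathcal P$ of bounded, compactly supported functions on $\mathbb R^d$ are fixed in the next section. They do not depend on $h,\delta,k$ or the $G_z$. Put $\beta_j=\beta R_j^{-2}$.

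Given an error bound $\Delta>0$, a *label* is a tuple $\alpha=(a,t,p_1,\dots,p_k)$ such that:

- $a>0$ and $a^2=2^n\delta^d\Delta\le6\Delta$ for some integer $n\ge0$;
- $t=0$, or $|t|=(1+\sigma)^n\delta\Delta^{1/2}\le C_1\delta^{-d/2}\Delta^{1/2}$ for some integer $n\ge0$;
- $p_1,\dots,p_k\in\mathcal P$.

There are at most $C^k|\log\delta|^2$ labels.

**Algorithm 1 (local problems).** *Given $w\in K$ and $\Delta>0$, do the following in parallel for all $i$ and all labels $\alpha$. Set $v_0=w+t$ and*

$$s_j(x)=q^{(j-1)/2}\,a\,R_{j-1}^{1-d/2}\,p_j\big((x-x_i)/R_{j-1}\big).$$

*For $j=1,\dots,k$, find $v_j\in w+V_i$ that minimizes*

$$F(v)+\frac{\beta_j}2\|v-v_{j-1}-s_j\|_h^2\quad\text{over }v\in w+V_i,\tag{4}$$

*up to an error $\nu=\sigma\delta^d\Delta$ in the value. Set $v_{i\alpha}=v_k$. Finally, add one more label $0$, with $v_{i0}=w$.*

The coarse unknown is $\mu=(\mu_{i\alpha})$, with $\mu_{i\alpha}\ge0$ and $\sum_\alpha\mu_{i\alpha}=1$ for each $i$. It determines

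$$\bar v_i=\sum_\alpha\mu_{i\alpha}v_{i\alpha},\qquad v_\mu=\sum_iI_h(\theta_i\bar v_i).$$

Every $v_\mu$ belongs to $K$, since its nodal values are convex combinations of admissible values. Let $\pi_i$ be the indicator function of the cube $|x-x_i|_\infty\le2H$. Define

$$B_\tau(v)=\int_\tau\big(W(\nabla v)-W(\nabla w)-W'(\nabla w)\cdot\nabla(v-w)\big),$$

$$\begin{aligned}J_i(v)={}&\int_\Omega W'(\nabla w)\cdot\nabla I_h(\theta_i(v-w))+(1+2^{-k})\sum_\tau\theta_{i,\tau}B_\tau(v)\\&+\sum_{z\in\mathcal N}\theta_i(z)\big(G_z(v(z))-G_z(w(z))\big).\end{aligned}$$

The coarse functional is

$$\begin{aligned}\mathcal J(\mu)&=F(w)+\sum_{i,\alpha}\mu_{i\alpha}J_i(v_{i\alpha})+C_22^kH^{-2}\mathcal M(\mu),\\ \mathcal M(\mu)&=\sum_i\|\bar v_i-v_\mu\|_{h,\pi_i}^2.\end{aligned}\tag{5}$$

It is a convex quadratic function of $\mu$, and it couples only coarse nodes at distance $O(H)$. Once its coefficients have been assembled, it can be minimized without access to the fine mesh.

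**Algorithm 2 (two-level method).** *Given $u^n\in K$ and $\Delta_n$, run Algorithm 1 with $w=u^n$ and $\Delta=\Delta_n$. Compute a minimizer $\mu$ of $\mathcal J$, and update*

$$u^{n+1}=v_\mu,\qquad\Delta_{n+1}=C_32^{-k}\Delta_n.$$

## The convergence of the two-level method

For the multilevel method we must allow a change of the load after the local problems have been solved. For $\xi\in V$, write $F^\xi=F-(\xi,\cdot)_h$.

**Theorem 1.** *Assume (2) and $H\ge C_0h$. Let $\mathcal J$ be obtained from Algorithm 1, and suppose that*

$$F^\xi(w)-\min F^\xi\le\Delta,\qquad\delta^2\|\xi\|_h^2\le\sigma\Delta.\tag{6}$$

*If $\mu$ minimizes $\mathcal J(\mu)-(\xi,v_\mu)_h$, then*

$$F^\xi(v_\mu)\le F^\xi(w),\qquad F^\xi(v_\mu)-\min F^\xi\le C_32^{-k}\Delta.\tag{7}$$

*In particular, if $F(u^0)-\min F\le\Delta_0$, then Algorithm 2 satisfies*

$$F(u^n)-\min F\le(C_3H/\delta)^n\Delta_0.$$

We first split the energy error into nonnegative local parts. Let $u$ minimize $F^\xi$ and put $e=u-w$. There are subgradients $\lambda_z\in\partial G_z(u(z))$ such that

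$$\int_\Omega W'(\nabla u)\cdot\nabla y+\sum_z\lambda_zy(z)=(\xi,y)_h\qquad\forall y\in V.\tag{8}$$

Define

$$\begin{aligned}b_\tau(v)&=\int_\tau\big(W(\nabla v)-W(\nabla u)-W'(\nabla u)\cdot\nabla(v-u)\big),\\ b_z(v)&=G_z(v(z))-G_z(u(z))-\lambda_z(v-u)(z),\\ D_\omega(v)&=\sum_\tau\omega_\tau b_\tau(v)+\sum_z\omega(z)b_z(v).\end{aligned}$$

The functions $b_\tau$ and $b_z$ are convex, nonnegative and zero at $u$. Write $D=D_1$. By (8) and (2),

$$\begin{gathered}D(v)=F^\xi(v)-F^\xi(u),\\ \frac\kappa2\|\nabla(v-u)\|_{L^2(\tau)}^2\le b_\tau(v)\le\frac\Lambda2\|\nabla(v-u)\|_{L^2(\tau)}^2.\end{gathered}\tag{9}$$

Hence (6) and Friedrichs' inequality give $\|e\|^2+\|\nabla e\|^2\le C\Delta$.

The first lemma shows that a proximal step is accurate wherever its centre is accurate in $L^2$.

**Lemma 1.** *There is a constant $\beta\ge1$ with the following property. Let $R\ge h$, let $\omega=\exp(-|x-x_i|_\infty/R)$, and let $v^*$ be any nodal function. Suppose $v$ minimizes $F+\frac\beta2R^{-2}\|\cdot-v^*\|_h^2$ over $w+V_i$ up to an error $\nu$. Then, for all $\hat u\in K\cap(w+V_i)$,*

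$$D_\omega(v)+R^{-2}\|\hat u-v\|_{h,\omega}^2\le C\big(D_\omega(\hat u)+R^2\|\xi\|_{h,\omega}^2+\nu+R^{-2}\|\hat u-v^*\|_{h,\omega}^2\big).$$

*Proof.* Put $y=\hat u-v$ and $v'=v+I_h(\omega y)\in K\cap(w+V_i)$. By (3), on each element,

$$\nabla v'=(1-\omega_\tau)\nabla v+\omega_\tau\nabla\hat u+r,\qquad|r|\le C\omega_\tau R^{-1}\max_\tau|y|.$$

Convexity and (2) give

$$\begin{aligned}b_\tau(v')\le{}&(1-\omega_\tau)b_\tau(v)+\omega_\tau b_\tau(\hat u)\\&+\Lambda|\tau||r|\big(|\nabla(v-u)|+|\nabla(\hat u-u)|+|r|\big).\end{aligned}$$

The nodal terms satisfy $b_z(v')\le(1-\omega(z))b_z(v)+\omega(z)b_z(\hat u)$. We sum these inequalities and use (9) and Young's inequality. Since $F(v')-F(v)=D(v')-D(v)+(\xi,\omega y)_h$, we get

$$F(v')-F(v)\le-\tfrac12D_\omega(v)+2D_\omega(\hat u)+R^2\|\xi\|_{h,\omega}^2+C'R^{-2}\|y\|_{h,\omega}^2,$$

where $C'$ does not depend on $\beta$. For the proximal term, convexity gives

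$$\begin{aligned}\|v'-v^*\|_h^2-\|v-v^*\|_h^2&\le\|\hat u-v^*\|_{h,\omega}^2-\|v-v^*\|_{h,\omega}^2\\&\le2\|\hat u-v^*\|_{h,\omega}^2-\tfrac12\|y\|_{h,\omega}^2.\end{aligned}$$

The minimized functional decreases by at most $\nu$ when $v$ is replaced by $v'$. The choice $\beta=4(C'+1)$ proves the lemma. ∎

The second lemma shows that a bounded number of guesses suffices to improve the centre.

**Lemma 2.** *For every $M\ge1$ there are a finite set $\mathcal P$ and a constant $C_0\ge1$ with the following property. Let $R\ge C_0h$, $a>0$ and $\omega=\exp(-|x-x_i|_\infty/R)$. Let $y\in H^1_{\rm loc}(\mathbb R^d)$ be continuous and affine on each element, with*

$$\|\nabla y\|_\omega^2+R^{-2}\|y\|_\omega^2\le Ma^2.$$

*Then, for some $p\in\mathcal P$,*

$$R^{-2}\big\|y-aR^{1-d/2}p((\cdot-x_i)/R)\big\|_{h,\omega^2}^2\le a^2.$$

*Proof.* By scaling, assume $R=a=1$ and $x_i=0$. Tile $[-n,n)^d$ by cubes $S$ of side $\eta\le1$, and suppose $h\le\eta$. On $S$, let $p$ be the mean $y_S$ of $y$ over the concentric cube $3S$, rounded to a multiple of $\eta$. Let $p=0$ elsewhere. The means are bounded in terms of $M,n,\eta$, so $p$ belongs to a fixed finite set.

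The elements containing a node of $S$ lie in $3S$. Therefore

$$h^d\sum_{z\in S\cap\mathcal N}|y(z)-y_S|^2\le C\|y-y_S\|_{L^2(3S)}^2\le C\eta^2\|\nabla y\|_{L^2(3S)}^2.$$

Rounding contributes at most $C\eta^2$ to the squared weighted norm. Outside the tiled cube, $\omega^2\le e^{-n}\omega$. Altogether,

$$\|y-p\|_{h,\omega^2}^2\le CM(\eta^2+e^{-n}).$$

Choose $\eta$ and $n$ to make this at most one, and put $C_0=1/\eta$. ∎

We now show that one label is accurate near each coarse node. The local mean of $e$ can be much larger than its local oscillation. To keep the number of labels small, we approximate a multiple of $e$ whose mean is one of the listed values of $t$.

**Lemma 3.** *Under the assumptions of Theorem 1, there are labels $\alpha(i)$ and numbers $\gamma_i\in[1-\sigma,1]$ such that $\hat v_i=v_{i\alpha(i)}$ satisfies*

$$\sum_i\Big(D_{\theta_i}(\hat v_i)+H^{-2}\|\hat v_i-w-\gamma_ie\|_{h,\pi_i}^2\Big)\le C4^{-k}\Delta.\tag{10}$$

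*Proof.* Fix $i$ and put $\omega_j=\exp(-|x-x_i|_\infty/R_j)$ for $-1\le j\le k$. Thus $\omega_j=\omega_{j-1}^2$. Set

$$A_i=D_{\omega_{-1}}(w)+\sigma^{-1}\delta^2\|\xi\|_{h,\omega_{-1}}^2+\delta^d\Delta.$$

By (6), $\delta^d\Delta\le A_i\le3\Delta$. Choose the label component $a$ so that $A_i\le a^2\le2A_i$.

*Localization of the error.* Let $0\le\chi\le1$ equal one for $|x-x_i|_\infty\le\ell$, vanish outside $\Omega_i$, and have Lipschitz constant $1/\ell\le1/\delta$. Put $g=I_h(\chi e)$, so that $w+g\in K\cap(w+V_i)$. By (3), (9) and $b_z(w+g)\le b_z(w)$, we have $D(w+g)\le C\delta^{-2}\Delta$.

The terms of $D(w+g)$ vanish on the nodes and elements where $\chi\equiv1$. On all others,

$$\omega_{-1}\le Ce^{-\ell/(2\delta)}=CH^{d+2}=C\sigma\delta^{d+2}.$$

Consequently, using (9) for the second inequality,

$$D_{\omega_{-1}}(w+g)\le C\sigma\delta^d\Delta\le C\sigma a^2,\qquad\|\nabla g\|_{\omega_{-1}}^2\le Ca^2.\tag{11}$$

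*Choice of $t$.* Let $S_n$ be the cube $|x-x_i|_\infty\le n\delta$, and let $\bar g$ be the mean of $g$ over $S_1$. Poincaré's inequality gives

$$\|g-\bar g\|_{L^2(S_n)}^2\le Cn^{d+2}\delta^2e^{n/2}\|\nabla g\|_{\omega_{-1}}^2.$$

Since $\omega_0\le e^{1-n}$ outside $S_{n-1}$, summation over $n$ yields $\delta^{-2}\|g-\bar g\|_{\omega_0}^2\le Ca^2$. Also $|\bar g|\le C_1\delta^{-d/2}\Delta^{1/2}$, which fixes $C_1$.

If $|\bar g|\le\delta\Delta^{1/2}$, take $t=0$ and $\gamma_i=1$. In this case $\delta^{-2}\|\bar g\|_{\omega_0}^2\le C\delta^d\Delta\le Ca^2$. Otherwise some listed value of $t$ equals $\gamma_i\bar g$ with $\gamma_i\in[1-\sigma,1]$, and we take that value.

Put $\hat u=w+\gamma_ig$. Convexity and (11) give

$$D_{\omega_{-1}}(\hat u)\le(1-\gamma_i)D_{\omega_{-1}}(w)+D_{\omega_{-1}}(w+g)\le C\sigma a^2.\tag{12}$$

*Choice of $p_1,\dots,p_k$.* Write $y_j=\hat u-v_j$. We choose the $p_j$ successively so that

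$$\|\nabla y_j\|_{\omega_j}^2+R_j^{-2}\|y_j\|_{\omega_j}^2\le Mq^ja^2.\tag{13}$$

For $j=0$ we have $y_0=\gamma_ig-t$, and the left side has just been bounded by $Ca^2$.

Suppose (13) holds for $j-1$. Lemma 2, with amplitude $q^{(j-1)/2}a$, provides $p_j$ such that

$$R_j^{-2}\|\hat u-v_{j-1}-s_j\|_{h,\omega_j}^2\le4q^{j-1}a^2.$$

Apply Lemma 1 with $v^*=v_{j-1}+s_j$. Its other three terms are at most $C\sigma a^2\le Cq^ja^2$, by (12) and the definitions of $A_i$ and $\nu$. Hence

$$D_{\omega_j}(v_j)+R_j^{-2}\|y_j\|_{h,\omega_j}^2\le Cq^ja^2.\tag{14}$$

By (9), (12) and (14), the left side of (13) is at most $Cq^ja^2$. None of these constants depends on $M$. We fix $M$ larger than them and then take $\mathcal P$ and $C_0$ from Lemma 2. This closes the induction.

*Summation.* We have $\theta_i\le\pi_i\le C\omega_k$, and $\hat u=w+\gamma_ie$ at the nodes where $\pi_i=1$. By (14) with $j=k$, the $i$th term of (10) is at most $C\sigma A_i$.

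The weights $\omega_{-1}$ for the different $i$ add up to at most $C(\delta/H)^d=C2^{dk}$ at every point, and $m\le CH^{-d}$. Thus (6) gives $\sum_iA_i\le C2^{dk}\Delta$. Since $\sigma2^{dk}=4^{-k}$, (10) follows. ∎

*Proof of Theorem 1.* We first show that $\mathcal J$ is an upper bound for $F$. For any $\mu$, define on each element

$$\begin{aligned}r&=\nabla v_\mu-\sum_i\theta_{i,\tau}\nabla\bar v_i\\&=\sum_i\big(\nabla I_h(\theta_i(\bar v_i-v_\mu))-\theta_{i,\tau}\nabla(\bar v_i-v_\mu)\big).\end{aligned}$$

Only boundedly many $i$ contribute, and for these $\pi_i=1$ on $\tau$. By (3),

$$\|r\|^2\le CH^{-2}\mathcal M(\mu).\tag{15}$$

Using (2), Young's inequality and the convexity of $B_\tau$ as a function of the gradient, we obtain

$$B_\tau(v_\mu)\le(1+2^{-k})\sum_{i,\alpha}\theta_{i,\tau}\mu_{i\alpha}B_\tau(v_{i\alpha})+C2^k\|r\|_{L^2(\tau)}^2.$$

Expand $F(v_\mu)$ about $w$, insert this bound, and apply Jensen's inequality to the $G_z$. For a suitable $C_2$ this gives

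$$F(v_\mu)\le\mathcal J(\mu)\qquad\text{for all }\mu.\tag{16}$$

If all weight is put on the label $0$, then $v_\mu=w$ and $\mathcal J(\mu)=F(w)$. This proves the first inequality in (7).

Next we express $\mathcal J$ in terms of $D$. Put $\Sigma=W'(\nabla u)-W'(\nabla w)$, so that $\|\Sigma\|^2\le C\Delta$. The definitions give

$$\begin{aligned}B_\tau(v)&=b_\tau(v)-b_\tau(w)+\int_\tau\Sigma\cdot\nabla(v-w),\\ G_z(v(z))-G_z(w(z))&=b_z(v)-b_z(w)+\lambda_z(v-w)(z).\end{aligned}$$

Insert these into (5), and use (8) with $y=v_\mu-w$. The result is the identity

$$\begin{aligned}\mathcal J(\mu)-(\xi,v_\mu)_h-F^\xi(u)={}&\sum_{i,\alpha}\mu_{i\alpha}\Big(D_{\theta_i}(v_{i\alpha})+2^{-k}\sum_\tau\theta_{i,\tau}B_\tau(v_{i\alpha})\Big)\\&-\int_\Omega\Sigma\cdot r+C_22^kH^{-2}\mathcal M(\mu).\end{aligned}$$

By (2) and (9), $B_\tau(v)\le C(b_\tau(v)+b_\tau(w))$. With (15) and Young's inequality, we conclude that

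$$\mathcal J(\mu)-(\xi,v_\mu)_h-F^\xi(u)\le C\Big(\sum_{i,\alpha}\mu_{i\alpha}D_{\theta_i}(v_{i\alpha})+2^{-k}\Delta+2^kH^{-2}\mathcal M(\mu)\Big).\tag{17}$$

It remains to exhibit one $\mu$ for which the right side is small. Give the label $\alpha(i)$ of Lemma 3 the weight $(1-\sigma)/\gamma_i\in[1-\sigma,1]$, and give the remaining weight to the label $0$. By (10), the first sum in (17) is at most $C4^{-k}\Delta+\sigma\Delta$.

This choice removes the dependence of the factors $\gamma_i$ on $i$. Indeed, with $\tilde u=w+(1-\sigma)e$,

$$\bar v_i-\tilde u=\frac{1-\sigma}{\gamma_i}\,(\hat v_i-w-\gamma_ie).$$

At the nodes, $v_\mu-\tilde u=\sum_i\theta_i(\bar v_i-\tilde u)$. Since $\sum_i\pi_i\le5^d$, (10) gives

$$\mathcal M(\mu)\le C\sum_i\|\bar v_i-\tilde u\|_{h,\pi_i}^2\le CH^24^{-k}\Delta.$$

Thus the right side of (17) is at most $C_32^{-k}\Delta$. The left side is no larger for a minimizing $\mu$, and (16) proves (7). The statement about Algorithm 2 follows by induction with $\xi=0$. ∎

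## Overlapping domain decomposition

An additional set of local problems removes the need to know $\Delta$. We then obtain an estimate of the same form as in [THX01], with a prescribed right side.

**Corollary 1.** *Assume (2). Let $\rho,\delta\in(0,1/2]$ and $h\le c\rho\delta$. There is a two-level method for (1) such that, for every $u^0\in K$,*

$$F(u^{n+1})-\min F\le\rho\,\big(F(u^n)-\min F\big).$$

*An iteration consists of two parallel local stages, one global sum and one coarse quadratic program. The subdomains have diameter at most $C\delta|\log(\rho\delta)|$. The number of local problems and the number of coarse unknowns are at most $\rho^{-C}\delta^{-d}|\log\delta|^3$.*

*Proof.* Put $w=u^n$ and $E=F(w)-\min F$, and take $\xi=0$. Let $\phi_l$ be the multilinear hat functions of $\delta\mathbb Z^d$. Let $U_l\subset V$ consist of the functions vanishing at the nodes outside the support of $\phi_l$. Compute

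$$S=\sum_l\Big(F(w)-\min_{w+U_l}F\Big).$$

Each term is at most $E$, so $S\le C\delta^{-d}E$. For $0\le s\le1$, convexity, (2) and (3) give

$$\sum_l\big(F(w+sI_h(\phi_le))-F(w)\big)\le-sE+Cs^2\delta^{-2}E.$$

Taking $s=c\delta^2$ shows that $S\ge c\delta^2E$.

If $S=0$, then $w$ is the solution. Otherwise $S$ determines $O(|\log\delta|)$ powers of two, one of which lies in $[E,2E]$. Run Algorithm 1 for all these values of $\Delta$, and use all the resulting functions in (5). Inequality (16) remains valid, and additional labels can only lower the minimum of $\mathcal J$. The new error is therefore at most $2C_32^{-k}E$. Choose the least $k\ge1$ with $2C_32^{-k}\le\rho$. ∎

For example, take $\delta=h^{1/2}$ and $\rho=h^\zeta$, with $\zeta$ a small multiple of $\varepsilon$. For small $h$, all local and coarse problems then have $O(N^{1/2+\varepsilon})$ unknowns, and $\lceil p/\zeta\rceil$ iterations reduce the error by $h^p$.

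## Multilevel decomposition

We use the massively parallel model of computation [KSV10], with real numbers as words. In one *round*, each processor performs any computation on its own data, and then sends and receives at most as many words as it can store. In particular, it can solve a convex problem that fits into its memory. We assume that each function $G_z$, and each function $y\mapsto\int_\tau W(x,y)\,dx$, is described by $O(1)$ words.

We need one result on this model. If each processor holds $s$ of $n$ records, the records can be sorted deterministically in $O(\log n/\log(s+1))$ rounds with $O(s)$ words per processor [Goo99]. After sorting, sums and broadcasts within groups of records take the same order of rounds, by using trees of degree $s$.

**Theorem 2.** *Assume (2), let $h\le1/2$ and $N=h^{-d}$, and fix $\varepsilon>0$. Given $u^0\in K$, a bound $\Delta\ge F(u^0)-\min F$ and $\rho\in(0,1)$, one can compute $\tilde u\in K$ with*

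$$F(\tilde u)-\min F\le\rho\Delta$$

*in at most*

$$C_\varepsilon\Big(1+\frac{\log(1/\rho)}{\log N}\Big)$$

*rounds. The algorithm is deterministic. It uses at most $C_\varepsilon N^\varepsilon$ words per processor and $C_\varepsilon N^{1+\varepsilon}$ words in total. Here $C_\varepsilon$ depends only on $\varepsilon,d,\kappa,\Lambda$, the mesh regularity and the length of the descriptions. In particular, for $\rho=h^p$ the number of rounds is bounded independently of $h$.*

The local problems (4) are again of the form (1). To see this, subtract $w$, keep only the nodes in $\Omega_i$, and include the proximal term in the $G_z$. Moreover, Theorem 1 applies in a cube of any side $b$, by the scaling

$$x\mapsto x/b,\qquad v\mapsto v/b,\qquad F\mapsto b^{-d}F,\qquad\xi\mapsto b\xi.$$

This scaling preserves (2) and (6).

A direct recursion would not prove Theorem 2. The $k$ problems in (4) depend on one another, and $k$ will be of order $\log N$. We therefore improve all $k$ approximations simultaneously.

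Fix $i$ and a label, and let $w_0=v_0$. Given $w_1,\dots,w_k\in K\cap(w+V_i)$, put

$$F_j(v)=F(v)+\frac{\beta_j}2\|v-w_{j-1}-s_j\|_h^2,\qquad v\in w+V_i.$$

We say that the sequence has *defect at most $\nu'$* if $F_j(w_j)\le\min F_j+\nu'$ for all $j$. Algorithm 1 requires a sequence of defect at most $\nu$.

**Algorithm 3 (one sweep).** *Given a sequence of defect at most $\nu'$, and parameters $\delta'$ and $k'$:*

1. *For all $j$ in parallel, run Algorithm 1 for $F_j$, with base point $w_j$, parameters $\delta',k'$ and bound $\Delta'=33^k\nu'$. Assemble the coarse functional $\mathcal J_j$. Denote its unknown by $\mu^j$ and the corresponding function by $v^j_{\mu^j}$.*
2. *Assemble the coefficients of the bilinear forms $(v^{j-1}_{\mu^{j-1}}-w_{j-1},\,v^j_{\mu^j}-w_j)_h$ for $j\ge2$. Send these and the $\mathcal J_j$ to one processor.*
3. *On that processor, for $j=1,\dots,k$, choose $\mu^j$ to minimize $\mathcal J_j(\mu^j)-(\xi_j,v^j_{\mu^j}-w_j)_h$, where $\xi_1=0$ and $\xi_j=\beta_j(v^{j-1}_{\mu^{j-1}}-w_{j-1})$ for $j\ge2$.*
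4. *Distribute the $\mu^j$ and set $w_j^+=v^j_{\mu^j}$.*

Step 3 uses only the coefficients sent in Step 2.

**Lemma 4.** *Let $k\ge C$ and $k'=7k$, and suppose that*

$$\beta(\delta')^2\le q^{k'}H^2,\qquad2^{-k'}\delta'\ge C_0h.\tag{18}$$

*Then the sequence $w_1^+,\dots,w_k^+$ has defect at most $2^{-k}\nu'$.*

*Proof.* Replacing $w_{j-1}$ by $w_{j-1}^+$ changes $F_j$ into $F_j^{\xi_j}$ plus a constant. Both functionals are strongly convex with modulus $\beta_j$ in the norm $\|\cdot\|_h$.

Let $u_j$ minimize $F_j$. Then $\|w_j-u_j\|_h^2\le2\nu'/\beta_j$, and for every $v$,

$$\begin{aligned}F_j^{\xi_j}(w_j)-F_j^{\xi_j}(v)&\le\nu'-\frac{\beta_j}2\|v-u_j\|_h^2+\|\xi_j\|_h\big(\|v-u_j\|_h+\|u_j-w_j\|_h\big)\\&\le2\nu'+\beta_j^{-1}\|\xi_j\|_h^2=:E_j.\end{aligned}$$

By (16), $F_j^{\xi_j}(w_j^+)\le F_j^{\xi_j}(w_j)$; this does not require (6). Both functions therefore lie within distance $(2E_j/\beta_j)^{1/2}$ of the minimizer of $F_j^{\xi_j}$. It follows that $\beta_j\|w_j^+-w_j\|_h^2\le8E_j$.

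Since $\beta_{j+1}=4\beta_j$, we obtain

$$E_{j+1}\le2\nu'+32E_j\le33E_j.$$

As $E_1=2\nu'$, all $E_j$ are at most $\Delta'$. By (18),

$$(\delta')^2\|\xi_j\|_h^2\le(\delta')^2\beta_k\Delta'\le q^{k'}\Delta'.$$

Thus (6) holds for each $j$. Theorem 1 bounds the new defect by $C_32^{-7k}33^k\nu'$, which is at most $2^{-k}\nu'$ for $k\ge C$. ∎

*Proof of Theorem 2.* Choose an integer $L\ge2$ with $\eta=1/(L+1)\le\varepsilon/2$. For a small $\zeta>0$, to be fixed in terms of $L$ and $\varepsilon$, set

$$\delta_l=h^{(l+1)\eta},\qquad k_l=7^l\lceil\zeta\log_2(1/h)\rceil,\qquad l=0,\dots,L-1.$$

The lengths $\delta_l$ are measured in the original coordinates.

Apply Algorithm 2 with the parameters of level $0$. For $l<L-1$, compute the sequences (4) of level $l$ by sweeps with the parameters of level $l+1$. Compute each sequence of level $L-1$ exactly on one processor.

The ratios $\delta_l/\delta_{l+1}$ and $\delta_{L-1}/h$ equal $h^{-\eta}$, whereas $2^{k_l}\le C_Lh^{-7^L\zeta}$. For sufficiently small $\zeta$ and $h$, the hypotheses on the parameters in Theorem 1 and Lemma 4 therefore hold on all levels. If $h$ is not small, the problem has bounded size and one processor solves it.

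*Number of rounds.* Every call of Algorithm 1 has a base point whose error is at most the bound $\Delta$ of that call. On level $0$ this follows from Theorem 1, and in a sweep it follows from $\nu'\le\Delta'$.

Start each sequence with $w_1=\dots=w_k=w$. In coordinates scaled to the unit cube,

$$\beta_j\|s_j\|_h^2\le C\Delta,\qquad\beta_1\|t\|_h^2\le C\delta^{-d-2}\Delta.$$

The initial defect is thus at most $C\delta^{-d-2}\Delta$. Its ratio to the required defect $\sigma\delta^d\Delta$ is at most $CH^{-2d-2}$, hence at most $Ch^{-2d-2}$ in terms of the original mesh size. Each sweep reduces the defect bound by $2^{-k_l}\le h^\zeta$, so $O(1/\zeta)$ sweeps suffice.

Within a sweep, all calls on the next level run in parallel. The remaining operations are copying records to subproblems, evaluating element and nodal contributions, adding them, and distributing coarse solutions. With the memory bounds below, they take $O_\varepsilon(1)$ rounds.

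Since $L$ is fixed, one iteration on level $0$ takes $O_\varepsilon(1)$ rounds. For small $h$ it reduces the error bound by $C_32^{-k_0}\le h^{\zeta/2}$. This gives the stated number of rounds.

*Memory.* Let $Z=C^{k_{L-1}}|\log h|^C$, with $C$ large enough. On every level, $Z$ bounds the number of labels, the length $k_l$, the number $2^{dk_l}$, and the ratio of the total volume of the subdomains to the volume of the enclosing cube. For fixed $L$ and small $h$, we have $Z\le h^{-C_L\zeta}$.

Each coarse problem has at most $h^{-d\eta}Z^2$ coarse nodes, with $O(Z^2)$ coefficients per node. A sweep sends at most $Z$ such problems to one processor. A subdomain on the last level contains at most $h^{-d\eta}Z$ mesh nodes. Every task therefore needs at most $N^\eta Z^{O(1)}$ words.

Passing to the next level multiplies the total size of the simultaneous problems by at most $Z^{O(1)}$. The total memory, including the contributions to all coarse coefficients, is at most $NZ^{O(L)}$. Choosing $\zeta$ small enough gives both memory bounds. ∎

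## Some remarks

The results concern a new method; they do not improve the rates of the algorithms in [THX01]. The set $\mathcal P$ is very large, so the theorems describe asymptotic complexity, and we make no claim of practical efficiency. Theorem 2 counts communication and memory, but not the arithmetic inside a task.

That the unknown is scalar is used in the choice of $t$ and $\gamma_i$ in Lemma 3. That the nonsmooth terms are nodal is used whenever admissible functions are combined with variable weights. Systems, gradient constraints and energies that violate (2) are not covered.
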